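\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\PL}{P_{\mathrm{loss}}}

\title{\bf Asymptotic behavior of the loss probability\\
for a GI/G/1/N queue with vacations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The loss probability of a single-server queue with capacity $N$,
exhaustive service and multiple vacations is studied as $N\to\infty$.
Liu and Zhao obtained its asymptotic rates for Poisson arrivals. Here
the arrivals form a general renewal process, and the interarrival,
service and vacation times have finite means. Suppose that the traffic
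intensity is not one, and that the difference of a service time and an
interarrival time is spread out and takes both signs. We then prove an
exact asymptotic formula that needs no assumption on the tails.
Explicit rates follow under light-tailed or subexponential conditions.
When light-tailed vacations dominate in an underloaded queue with
nonlattice arrivals, the analytic continuation hypothesis of Liu and
Zhao is replaced by a necessary and sufficient condition. At traffic
intensity one we find the order of the loss probability unless arrivals
and services are both deterministic, and the exact constant under
Gaussian or stable (index in $(1,2)$) domain-of-attraction conditions.
The standard GI/G/1/N queue is also treated.
\end{abstract}

\section{Introduction}

The loss probability $\PL(N)$ of a queue that can hold $N$ customers is
the long-run fraction of arrivals that are turned away. It is the
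quantity by which buffers are dimensioned, and it is rarely available
in closed form. One therefore tries to describe it for large $N$
through a queue with an infinite buffer. For Poisson arrivals this
works because the invariant measures of the two embedded Markov chains
are proportional. When the interarrival and service distributions are
both general, the queue length has no such embedded chain. This paper
gives a substitute for the proportionality and derives the asymptotics
from it.

The model, denoted by GI/G/1/N-(V,E), is as follows. Interarrival,
service and vacation times form three independent i.i.d.\ sequences.
Their generic terms $A$, $S$ and $V$ are positive and have finite
means. Put $\lambda=1/E[A]$ and $\rho=\lambda E[S]$. An arrival that
finds $N\ge2$ customers in the system is lost. The server works until
the system is empty, and then takes vacations until it returns to a
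nonempty system. At a tie, departures come first, then arrivals, and
then the decision of the server. Vacations of length zero can be
deleted without changing the model, and the case $V\equiv0$ is treated
in Section~4.

We let $\PL(N)$ be any limit point, as $t\to\infty$, of the expected
number of losses in $(0,t]$ divided by $\lambda t$. The initial state is
deterministic and may depend on $N$. Our results hold for all choices
of initial states and limit points. By Fatou's lemma they therefore
hold for the loss probability in any stationary regime. For $\rho\ne1$
we use the following condition.
\begin{description}
\item[(C)] $P(S>A)>0$, $P(S<A)>0$, and $S-A$ is spread out, that is,
some convolution power of its law has a nonzero absolutely continuous
part.
\end{description}
It holds automatically if $A$ or $S$ is exponential.

Exact formulas for the vacation model with Poisson arrivals go back to
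Lee \cite{Lee} and Keilson and Servi \cite{KS}. Liu and Zhao \cite{LZ}
found the asymptotic rates in that model for $\rho<1$, $\rho=1$ and
$\rho>1$. For $\rho\le1$ they assume particular forms of the
singularities or tails, or a finite variance. Without vacations,
asymptotic results are known for M/G/1/N and GI/M/1/N
\cite{Bai92,CKW,Abr}, and for matrix-analytic extensions of them
\cite{Bai94,KK}. In each of these models the arrivals or the services
have a Markovian structure. For general distributions there are
approximations \cite{MT}, heavy-traffic process limits \cite{Whitt},
and a heavy-traffic limit for the stationary distribution \cite{Miy}.
Loss rates have also been found for random walks and L\'evy processes
with two reflecting barriers \cite{Jel,AP,AA}. There the buffer bounds
the workload rather than the number of customers, and there are no
vacations. We know of no earlier exact asymptotics at a fixed
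$\rho\neq1$ for the GI/G/1/N queue with both distributions general,
with or without vacations.

Our contributions are the following.
(1) Under (C) and for $\rho\ne1$, Theorem~\ref{main} gives an
asymptotic equivalent of $\PL(N)-(1-1/\rho)^+$ with no assumption on
the tails of $A$, $S$ or $V$.
(2) For $\rho<1$ and under (C), Theorem~\ref{light} gives explicit
light-tailed rates. Its first part, for nonlattice $A$ and dominant
vacations, is a necessary and sufficient condition. Its second part
allows the singularity due to the vacations to coincide with the
Cram\'er root. Both go beyond \cite[Theorem~3.1]{LZ} even for Poisson
arrivals. Theorem~\ref{heavy}, again for nonlattice $A$, treats
subexponential tails.
(3) For $\rho=1$, Theorem~\ref{crit} gives the order of $\PL(N)$
whenever $A$ and $S$ are not both constant. It gives the exact constant
in the Gaussian case and in the stable case of index in $(1,2)$, where
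$A$ and $S$ may both be heavy-tailed.
(4) For $\rho>1$ and under (C), Theorem~\ref{over} gives the rate under
a Cram\'er condition, and for subexponential residual interarrival
times with nonlattice $V$.

Section~2 relates the loss probability to an infinite-buffer queue and
proves the general formula. Section~3 derives the rates in the three
traffic regimes. Section~4 deals with the queue without vacations, and
Section~5 concludes. The Appendix collects auxiliary results.

\section{Connection with the GI/G/1/$\infty$-(V,E)-queue}

For a nonnegative variable $Y$ put $Y^*(\theta)=E[e^{-\theta Y}]$, and
let $Y_e$ have the equilibrium density $P(Y>x)/E[Y]$. We call $Y$
nonlattice if it is not concentrated on a set $a+d\mathbb Z$. Distinct
generic variables in one expression are independent. The letters $C,c$
denote positive constants that do not depend on $N$.

Write $p=\PL(N)$, and fix a sequence of times $t$ along which this
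limit is attained. The \emph{rate} of a class of events is the limit,
along this sequence, of $t^{-1}$ times their expected number in
$(0,t]$. Weighted rates are defined in the same way. Only countably
many rates are used, so after passing to a subsequence they all exist.
We need two facts from renewal theory.
\begin{description}
\item[(R1)] A renewal process with any delay has on average at most
$C(1+x)$ points in a closed interval of length $x$. This bounds the
conditional mean number of arrivals during a service or vacation of
length $x$. It also bounds the conditional mean number of services and
vacations started during an interarrival time of length $x$.
\item[(R2)] The numbers of arrivals, service starts and vacation starts
in $(0,t]$ are dominated by renewal counting variables, so their second
moments are $O(t^2)$. Let $r(t)$ be the residual interarrival time plus
the residual service or vacation time at $t$. Then $E[r(t)]=o(t)$,
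since by Wald's identity, for every $x$,
\[
E[r(t)]\le r(0)+2x+C(1+t)\bigl(E[A;A>x]+E[S;S>x]+E[V;V>x]\bigr).
\]
\end{description}
Losses have rate $\lambda p$, while admissions and service starts have
rate $\lambda(1-p)$. If $\beta$ is the rate of vacation starts, Wald's
identity and (R2) give
\begin{equation}\label{balance}
\beta E[V]=1-\rho+\rho p .
\end{equation}

Assume for the rest of this section that $\rho\ne1$. We regard the
interarrival time that follows a loss as a vacation of the input, and
call it the length of that loss. Of the two kinds of interruption, one
is \emph{common} and the other is \emph{rare}. The following notation
treats both cases together.
\begin{center}
\begin{tabular}{l|l|l}
 & $\rho<1$ & $\rho>1$\\ \hline
common event, its length $B$ & vacation start, $V$ & loss, $A$\\
mark $J$ of a common event & time to next arrival & time to next departure\\
rare event, its length $R$ & loss, $A$ & vacation start, $V$\\
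$X$ & $S-A$ & $A-S$\\
$D$ & $V_e+W+S$ & $A_e+W$\\
$T_N$ & $A_1+\dots+A_N$ & $S_1+\dots+S_{N-1}$\\
$Z_N$ & $W+S-T_N$ & $W-T_N$\\
$c_\rho$ & $1-\rho$ & $(\rho-1)/\rho^2$
\end{tabular}
\end{center}
Here $W=\sup_{n\ge0}(X_1+\dots+X_n)$, which is finite because
$E[X]=-|1-\rho|/\lambda<0$. In both cases $D-T_N=Z_N+B_e$. Let $-I$ be
distributed as the first strictly negative value of this random walk.
Then $E[I]<\infty$. Define
\[
U(y)=\sum_{n\ge0}P(R_1+\dots+R_n<y),\qquad
k(y)=\frac{E[R]}{E[I]}\,E[U(y)-U(y-I)],\qquad q_N=P(D>T_N).
\]
The function $k$ is nonnegative, is bounded by (R1), and vanishes on
$(-\infty,0]$.

For $\rho<1$, $I$ is the idle period of the GI/G/1 queue. By the
decomposition of Doshi \cite{Doshi}, $D$ is the stationary sojourn time
in the GI/G/1/$\infty$-(V,E)-queue, so $q_N$ is the probability that an
arrival finds at least $N$ customers there. For $\rho>1$, $D$ is the
waiting time in the dual queue with interarrival time $S$ and with
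services and vacations distributed as $A$. These interpretations are
not used in the proofs.

\begin{theorem}\label{main}
Suppose that $\rho\ne1$ and that (C) holds. Then, as $N\to\infty$,
\begin{equation}\label{formula}
\Delta_N:=\PL(N)-\Bigl(1-\frac1\rho\Bigr)^+\sim c_\rho\,E[k(D-T_N)].
\end{equation}
Moreover, $c\,q_N\le\Delta_N\le C\,q_N$ for all large $N$.
\end{theorem}

The proof rests on three lemmas. Let $\omega_B$ and $\omega_R$ be the
rates of the common and the rare events. By \eqref{balance}, $\omega_B$
is bounded away from $0$ and $\infty$. For a function $\chi$, define
$\langle\chi\rangle$ by letting $\omega_B\langle\chi\rangle$ be the
rate of common events weighted by $\chi(J)$. The first lemma is an
identity for each finite $N$.

\begin{lemma}\label{identity}
We have $\omega_R=\omega_B\langle\psi_N\rangle$, where
$\psi_N(x)=E[U(Z_N+B-x)-U(Z_N-x)]$.
\end{lemma}

\begin{proof}
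Build the queue from four independent i.i.d.\ sequences: the services,
the vacations, the interarrival times that follow an admission, and
those that follow a loss. This does not change its law, because the
past determines which sequence is used next.

For $j\ge0$, let \emph{system $j$} use the same sequences, but with all
common events after the $j$th suppressed. For $\rho<1$ this means that
the server then performs services back to back, even if the content
becomes negative. For $\rho>1$ it means that all later arrivals are
admitted. The rule for rare events is unchanged. A \emph{step} means a
departure if $\rho<1$ and an admission if $\rho>1$. Fix $t$, put
$n=\lceil2\lambda t\rceil$, and let $\Lambda_j$ be the number of rare
events of system $j$ before its $n$th step.

Systems $j-1$ and $j$ agree with the queue up to its $j$th common
event. Move the time origin there, and condition on the past and on the
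mark $J_j=x$. Put $y=B$, the length of this event, for system $j$, and
$y=0$ for system $j-1$. Let $S_i$, $A_i$ and $R_i$ be the unrevealed
services, interarrival times after admissions, and lengths of rare
events.

If $\rho<1$, the $h$th departure occurs at $y+S_1+\dots+S_h$. After $l$
losses, a candidate for the $(N+h)$th admission arrives at
$x+A_1+\dots+A_{N+h-1}+R_1+\dots+R_l$. It is lost exactly when it
arrives strictly before that departure. If $\rho>1$, the $h$th
admission occurs at $y+A_1+\dots+A_{h-1}$. After $l$ new vacations, the
server is ready for this customer at
$x+S_1+\dots+S_{N+h-2}+R_1+\dots+R_l$. It starts another vacation
exactly when it is ready strictly before that admission. In both cases
the number of rare events between the origin and the $i$th subsequent
step is therefore
\begin{equation}\label{count}
\min\{l\ge0:\ R_1+\dots+R_l\ge y-x+Z^{(i)}\},
\end{equation}
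where, for $\rho<1$ and $\rho>1$ respectively,
\[
Z^{(i)}=\max_{1\le h\le i}\Bigl(\sum_{s=1}^{h}S_s-\sum_{s=1}^{N+h-1}A_s\Bigr),
\qquad
Z^{(i)}=\max_{1\le h\le i}\Bigl(\sum_{s=1}^{h-1}A_s-\sum_{s=1}^{N+h-2}S_s\Bigr).
\]
The variable $Z^{(\infty)}$ has the law of $Z_N$, and
$P(Z^{(i)}\ne Z^{(\infty)})\to0$.

The count \eqref{count} is nondecreasing in $y$ and has mean
$E[U(y-x+Z^{(i)})]$. Hence $\Lambda_j\ge\Lambda_{j-1}$. By (R1),
$E[U(z+B)-U(z)]\le C$ for all $z$. So the conditional mean of
$\Lambda_j-\Lambda_{j-1}$ is at most $C$, and it is within
$CP(Z^{(i)}\ne Z^{(\infty)})$ of $\psi_N(J_j)$ if $i\ge1$ of the $n$
steps remain. Let $\nu$ be the number of common events in $(0,t]$. With
probability tending to one, at most $3\lambda t/2$ steps occur by time
$t$. Summing over $j\le\nu$ and using $E[\nu^2]=O(t^2)$, we obtain
\begin{equation}\label{telescope}
E[\Lambda_\nu-\Lambda_0]=E\Bigl[\sum_{j\le\nu}\psi_N(J_j)\Bigr]+o(t).
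\end{equation}

System $\nu$ agrees with the queue on $(0,t]$ and has no common event
afterwards. Repeat the computation of \eqref{count} from time $t$, with
the least favorable content ($N$ if $\rho<1$, and $0$ if $\rho>1$). It
shows that the mean number of rare events within the next $n$ steps is
at most
\[
C\bigl(1+E[r(t)]+E[W_n]\bigr),\qquad
W_n=\max_{0\le i\le n}(X_1+\dots+X_i).
\]
This is $o(t)$, since $W_n/n$ tends to zero and is uniformly
integrable. The same bound at time $0$ gives $E[\Lambda_0]=o(t)$. The
event that the $n$th step occurs by time $t$ contributes $o(t)$ by
(R2). Thus the left side of \eqref{telescope} is the mean number of
rare events in $(0,t]$, up to $o(t)$. Divide by $t$.
\end{proof}

By (R1), $\sup_{x\ge0}\psi_N(x)\le CE[1+B;\,Z_N+B>0]\to0$. Hence
Lemma~\ref{identity} and \eqref{balance} give
\begin{equation}\label{rates}
\omega_R\to0,\qquad
\omega_B\to\begin{cases}(1-\rho)/E[V],&\rho<1,\\
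\lambda(1-1/\rho),&\rho>1.\end{cases}
\end{equation}
Next we identify the limiting law of the mark.

\begin{lemma}\label{marks}
Under (C), $\langle\chi_N\rangle-E[\chi_N(I_e)]\to0$ for every sequence
of measurable functions with $|\chi_N|\le1$.
\end{lemma}

\begin{proof}
For $\rho<1$, a vacation with $J>x$ starts during an interarrival time
longer than $x$. For $\rho>1$, a loss with $J>x$ occurs during a
service longer than $x$ or during a vacation. By (R1),
\begin{equation}\label{tight}
\langle1_{(x,\infty)}\rangle\le CE[1+A;A>x]+CE[1+S;S>x]+C\omega_R .
\end{equation}

Start at the $j$th common event, with mark $x$, and now suppress the
\emph{rare} events. That is, admit every arrival if $\rho<1$, and serve
back to back if $\rho>1$. Let $v=B_1+\dots+B_m$ be the total length of
the common events $j,\dots,j+m-1$. If $\rho<1$, the server is then
ready for the $(i+1)$th new customer at $v+S_1+\dots+S_i$, and that
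customer arrives at $x+A_1+\dots+A_i$. If $\rho>1$, the candidate for
the $(i+1)$th admission arrives at $v+A_1+\dots+A_i$, and the departure
it needs occurs at $x+S_1+\dots+S_i$. So in both cases the mark of
event $j+m$ is the overshoot of the walk $x-X_1-\dots-X_i$, $i\ge0$,
over the level $v$.

The ascending ladder heights of this walk are distributed as $I$, which
is spread out by Lemma~\ref{ladder}. Let $\delta_m(x)\le2$ be the
variation norm of the difference between the laws of the overshoot and
of $I_e$. By Theorem~\ref{renewal}, $\delta_m\to0$ uniformly on bounded
sets.

In the actual queue, \eqref{count} shows that after a common event the
conditional probability of a rare event before the next common event is
at most $\varepsilon_N=P(Z_N+B>0)$, and $\varepsilon_N\to0$. So
$J_{j+m}$ exists and equals the overshoot with conditional probability
at least $1-m\varepsilon_N$. Put $\chi_N(J_{j+m})=0$ if it does not
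exist. Replacing $J_j$ by $J_{j+m}$ changes
$\sum_{j\le\nu}\chi_N(J_j)$ by at most $2m$, which does not affect
rates. Therefore
\[
|\langle\chi_N\rangle-E[\chi_N(I_e)]|\le\langle\delta_m\rangle+2m\varepsilon_N .
\]
Let $N\to\infty$ and then $m\to\infty$, using \eqref{rates} and
\eqref{tight}.
\end{proof}

The last lemma turns this absolute error into a relative one. It is the
reason that no tail assumption is needed.

\begin{lemma}\label{harnack}
Under (C),
\[
\sup_{x\ge0}\psi_N(x)\le CP(D-T_N>-1),\qquad
cP(D-T_N>-1)\le E[k(D-T_N)]\le Cq_N .
\]
\end{lemma}

\begin{proof}
With $z^-=\max(-z,0)$, (R1) gives
\[
E[U(z+B)-U(z)]=\int_{[z,\infty)}P(B>u-z)\,U(du)
\le C\sum_{i\ge0}P(B>z^-+i)\le CP(z+B_e>-1).
\]
Taking $z=Z_N-x$ proves the first inequality. The last one holds
because $k\le C1_{(0,\infty)}$.

For the middle one, let $z\ge0$. The renewal process with steps $R$
misses $[z,z+d)$ with probability at most $C\sum_{i\ge0}P(R\ge d+i)$.
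Fix $d$ so that this is at most $1/2$. Since
$E[U(y)-U(y-I)]=\int_{[0,y)}P(I\ge y-u)\,U(du)$,
\begin{equation}\label{kmass}
\int_z^{z+d+1}k(y)\,dy\ge\frac{E[R]}{E[I]}\,E[\min(I,1)]\,\bigl(U(z+d)-U(z)\bigr)\ge c .
\end{equation}
Let $\vartheta=P(W>0)\in(0,1)$, and let $H$ be the law of the strict
ascending ladder height of the walk with steps $X$, given that it
exists. The law of $W$ is $(1-\vartheta)\sum_{n\ge0}\vartheta^nH^{*n}$.
It therefore dominates $\vartheta^m$ times its own convolution with
$H^{*m}$. By Lemma~\ref{ladder} and Theorem~\ref{renewal}, some
$H^{*m}$ dominates a positive multiple of Lebesgue measure on an
interval $[u_0,u_0+d+1]$ with $u_0\ge1$. With \eqref{kmass} this gives
\[
E[k(D-T_N)]\ge\vartheta^mE\int k(D-T_N+u)\,H^{*m}(du)\ge cP(D-T_N>-1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Expressing both sides through a primitive of $U$ shows that
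\[
\int_0^I[U(z+B-x)-U(z-x)]\,dx=\int_0^B[U(z+y)-U(z+y-I)]\,dy .
\]
Put $z=Z_N$ and take expectations. This gives
\[
E[\psi_N(I_e)]=\frac{E[B]}{E[R]}\,E[k(D-T_N)].
\]
By Lemma~\ref{harnack} this number is positive, as $W$ is unbounded,
and the functions $\psi_N/E[\psi_N(I_e)]$ are uniformly bounded on
$[0,\infty)$. Lemmas~\ref{identity} and~\ref{marks} now give
$\omega_R\sim\omega_BE[\psi_N(I_e)]$. For $\rho<1$ we have
$\Delta_N=\omega_R/\lambda$. For $\rho>1$, \eqref{balance} gives
$\Delta_N=\omega_RE[V]/\rho$. Inserting \eqref{rates} yields
\eqref{formula}. The two-sided bound follows from Lemma~\ref{harnack}.
\end{proof}

\begin{corollary}\label{cor}
Suppose in addition that, for some $\gamma\ge0$ and every $y>0$,
$P(D>x+y)/P(D>x)\to e^{-\gamma y}$ as $x\to\infty$. If $\gamma=0$,
suppose also that $R$ is nonlattice. Then
\[
\Delta_N\sim c_\rho\,\eta(\gamma)\,q_N,\qquad
\eta(\gamma)=I_e^*(\gamma)/R_e^*(\gamma).
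\]
\end{corollary}

\begin{proof}
Given $D>x$, the excess $D-x$ converges in law to an exponential
variable of rate $\gamma$, or to $\infty$ if $\gamma=0$. The function
$k$ is bounded and is a difference of monotone functions. For
$\gamma>0$,
\begin{equation}\label{klaplace}
\int_0^\infty\gamma e^{-\gamma y}k(y)\,dy
=\frac{E[R]}{E[I]}\,\frac{1-I^*(\gamma)}{1-R^*(\gamma)}=\eta(\gamma).
\end{equation}
For nonlattice $R$, Blackwell's theorem gives $k(y)\to1=\eta(0)$. Hence
$E[k(D-x)]\sim\eta(\gamma)P(D>x)$. It remains to discard the event
$T_N\le x_0$ for fixed $x_0$. The hypothesis implies
$P(D>x)\ge ce^{-(\gamma+1)x}$, so $q_N\ge cE[e^{-(\gamma+1)T_N}]$.
Therefore
$P(T_N\le x_0)\le e^{(\gamma+2)x_0}E[e^{-(\gamma+2)T_N}]=o(q_N)$.
\end{proof}

\begin{remark}
For Poisson arrivals and $\rho<1$, both $J$ and $I$ are exponential and
$k=1_{(0,\infty)}$. Lemma~\ref{identity} then becomes the known formula
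$p=(1-\rho)q_N/(1-\rho q_N)$, and Theorem~\ref{main} becomes the first
part of \cite[Lemma~2.1]{LZ}. The same formula is used as an
approximation for other inputs; see \cite{MT}. Under the hypotheses of
Corollary~\ref{cor}, the ratio of the true value to this approximation
tends to $\eta(\gamma)$.
\end{remark}

\section{Asymptotic behavior for the GI/G/1/N-(V,E)-queue}

We now express the rates through the primitives of the model. For
$\rho\ne1$ put $\varphi(\theta)=E[e^{\theta X}]$ and
$\varphi'(\theta)=E[Xe^{\theta X}]$. Standard properties of regularly
varying functions are used as in \cite{BGT}.

\subsection{The case when $\rho<1$}

We begin with light tails. For $\gamma>0$ put
\[
\sigma=A^*(\gamma),\quad m_\gamma=\frac{E[Ae^{-\gamma A}]}{\sigma},\quad
M(x)=E[e^{\gamma V_e};V_e\le x],\quad
K_\gamma=\frac{(1-\rho)^2I_e^*(\gamma)^2E[e^{\gamma S}]}{\lambda A_e^*(\gamma)}.
\]

\begin{theorem}\label{light}
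Suppose that $\rho<1$, that (C) holds, and that $\gamma>0$.
\begin{description}
\item[(i)] Let $A$ be nonlattice, $\varphi(\gamma)<1$, and
$E[e^{\theta S}]<\infty$ for some $\theta>\gamma$. Let $\ell$ be a
positive regularly varying function of any real index. Then
\begin{equation}\label{vacrate}
\PL(N)\sim\frac{K_\gamma}{1-\varphi(\gamma)}\,\ell(m_\gamma N)\,\sigma^N
\end{equation}
if and only if, as $x\to\infty$,
\begin{equation}\label{window}
M(x+\delta\sqrt x)-M(x)\sim\delta\sqrt x\,\ell(x)\quad\text{for every }\delta>0 .
\end{equation}
\item[(ii)] Let $\varphi(\gamma)=1$ and $E[Se^{\gamma S}]<\infty$, and
let $M$ be regularly varying, as it is when $E[e^{\gamma V}]<\infty$.
Then
\[
\PL(N)\sim\frac{K_\gamma}{\varphi'(\gamma)}\,M(m_\gamma N)\,\sigma^N .
\]
\end{description}
\end{theorem}

\begin{proof}
Write $m=m_\gamma$. Under $P_\gamma$, let the $A_i$ have the law
$e^{-\gamma x}P(A\in dx)/\sigma$. This law has mean $m$ and an
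exponential moment.

(i) Put $h(u)=e^{-\gamma u}E[k(u+W+S)]$. Choose $\theta>\gamma$ with
$\varphi(\theta)<1$. By Theorem~\ref{maximum},
$E[e^{\theta(W+S)}]<\infty$, so $h(u)\le Ce^{-c|u|}$. Also $h$ is
continuous almost everywhere, hence directly Riemann integrable. By
\eqref{klaplace} and Theorem~\ref{maximum}(a),
\[
\bar h:=\int h(u)\,du=E[e^{\gamma(W+S)}]\,\frac{\eta(\gamma)}{\gamma}
=\frac{K_\gamma}{(1-\rho)(1-\varphi(\gamma))}.
\]
The change of measure gives
$E[k(D-T_N)]=\sigma^N\int E_\gamma[h(y-T_N)]\,dM(y)$. Define
\[
g_N(u)=\frac{\sqrt N}{\bar h}\,E_\gamma[h(mN+u\sqrt N-T_N)],\qquad
\mu_N(du)=\frac{d_uM(mN+u\sqrt N)}{\sqrt N\,\ell(mN)} .
\]
By Theorem~\ref{main}, \eqref{vacrate} is equivalent to
$\int g_N\,d\mu_N\to1$. Since $M$ is monotone and $\ell$ is regularly
varying, \eqref{window} is equivalent to vague convergence of $\mu_N$
to Lebesgue measure.

By Theorem~\ref{stone}, $g_N$ converges uniformly to a centered normal
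density $g$. For large $N$ we also have
\[
P_\gamma(T_N-mN\in[v,v+1])\le CN^{-1/2}e^{-|v|/\sqrt N},\qquad v\in\mathbb R .
\]
Indeed, split $T_N$ into two halves. One of them must deviate from its
mean by at least $(|v|-1)/2$. Chernoff's bound with parameter
$2/\sqrt N$ bounds the probability of this by $Ce^{-|v|/\sqrt N}$. The
other half must then fall into a given unit interval, which has
probability $O(N^{-1/2})$. As $h(u)\le Ce^{-c|u|}$, it follows that
$g_N(u)\le Ce^{-|u|}$.

Each of \eqref{vacrate} and \eqref{window} implies
\[
M(x+\sqrt x)-M(x)\le C\sqrt x\,\ell(x)\quad\text{for large }x.
\]
For \eqref{vacrate} this holds because $g_N$ is eventually bounded
below on each compact set. The bound gives $\mu_N([u,u+1])\le C$ for
$|u|\le m\sqrt N/2$ and large $N$. It also shows that $M$ grows at most
polynomially, as does $1/\ell$. So the range $|u|>m\sqrt N/2$
contributes $o(1)$ to $\int g_N\,d\mu_N$. Consequently $(\mu_N)$ is
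vaguely relatively compact, and $\int g_N\,d\mu_N\to\int g\,d\mu$ along
any subsequence on which $\mu_N\to\mu$. This proves that \eqref{window}
implies \eqref{vacrate}.

Conversely, assume \eqref{vacrate}, and let $\mu_{N_i}\to\mu$. For real
$s$, the measures with indices $N_i+\lfloor s\sqrt{N_i}\rfloor$
converge to $\mu(ms+\cdot)$. Hence $\int g(u-v)\,\mu(du)=1$ for every
real $v$. Since $g$ is Gaussian, this says that $g(u)\mu(du)$ and
$g(u)\,du$ have the same moment generating function. So $\mu$ is
Lebesgue measure, and \eqref{window} follows.

(ii) Put $G(u)=e^{\gamma u}P(W+S>u)$. By Theorem~\ref{maximum}(b) and
dominated convergence, $G(u)\le C\min(1,e^{\gamma u})$ and
\[
G(\infty)=\frac{(1-\rho)I_e^*(\gamma)E[e^{\gamma S}]}{\lambda\varphi'(\gamma)} .
\]
We have $e^{\gamma x}P(D>x)=\int G(x-y)\,dM(y)$. For fixed $d>0$, the
range $y>x-d$ contributes at most
\[
C\int_0^\infty\gamma e^{-\gamma s}[M(x+s)-M(x-d)]\,ds=o(M(x)),
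\]
by Potter's bounds and dominated convergence. Letting $d\to\infty$
gives $e^{\gamma x}P(D>x)\sim G(\infty)M(x)$. The left side is also at
most $C(1+M(x))$ for all $x\ge0$. Under $P_\gamma$, $T_N/N$ tends to
$m$ and has bounded moments of every order. The change of measure and
Potter's bounds therefore give $q_N\sim G(\infty)M(mN)\sigma^N$. Now
apply Corollary~\ref{cor}.
\end{proof}

\begin{remark}
(a) For Poisson arrivals,
$I_e^*(\gamma)=A_e^*(\gamma)=\sigma=1/r$ and $m_\gamma=1/(\lambda r)$,
where $r=1+\gamma/\lambda$. Part (ii) with bounded $M$ contains
\cite[Theorem~3.1(ii)]{LZ}. The conclusion of
\cite[Theorem~3.1(i)]{LZ} is \eqref{vacrate} with
$\ell(x)=c\lambda^\theta x^{\theta-1}/(\gamma\Gamma(\theta)E[V])$, where
$c$ and $\theta>0$ are the constants of that theorem. Our moment
condition on $S$ says that the service transform is analytic beyond
$r$; the proof in \cite{LZ} also continues that transform past the
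circle of radius $r$.

(b) Condition \eqref{window} holds if
$P(V>x)\sim E[V]\ell(x)e^{-\gamma x}$, including cases in which the
transform of $V$ stays bounded at its singularity. It also allows
$e^{\gamma x}P(V>x)$ to oscillate, as it does for geometric $V$.
Averages over windows of length $\sqrt x$ are familiar from Tauberian
theorems for Borel-type summability methods \cite{Bing}.
\end{remark}

\begin{example}
Let $A$ be Erlang with two phases of rate $2\lambda$, and let $S$ be
arbitrary with $\rho<1$. Then $I$ consists of one or two phases, so
$1-I^*(\theta)=\theta(\theta+\zeta)/(2\lambda+\theta)^2$ for some
$\zeta\in[2\lambda,4\lambda]$. The Wiener--Hopf factorization
identifies $\zeta$ as the unique solution of
$\zeta=2\lambda(1+\sqrt{S^*(\zeta)})$. Hence
\[
I_e^*(\gamma)=\frac{1+\gamma/\zeta}{(1+\gamma/(2\lambda))^2},\qquad
\eta(\gamma)=\frac{1+\gamma/\zeta}{1+\gamma/(4\lambda)}>1\quad(\gamma>0).
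\]
All constants in Theorem~\ref{light} are then explicit. In case (ii),
the Poisson relation $\PL(N)\sim(1-\rho)q_N$ fails for this input.
\end{example}

\begin{theorem}\label{heavy}
Suppose that $\rho<1$, that (C) holds, and that $A$ is nonlattice. Let
$\overline F$ be a subexponential tail such that
$P(V_e>x)/\overline F(x)\to c_V$ and $P(S_e>x)/\overline F(x)\to c_S$,
where $0<c_V+c_S<\infty$. Then
\[
\PL(N)\sim\bigl((1-\rho)c_V+\rho c_S\bigr)\,E[\overline F(T_N)].
\]
If $\overline F$ is regularly varying, then
$E[\overline F(T_N)]\sim\overline F(N/\lambda)$.
\end{theorem}

\begin{proof}
We first show that $P(W>x)/\overline F(x)\to\rho c_S/(1-\rho)$. For
$c_S>0$ this is Theorem~\ref{maximum}(c). For $c_S=0$, replace $S$ by
the larger variable $S'$ that equals $\max(S,V)$ with a small
probability $\varepsilon$, and $S$ otherwise. Then
$E[(S'-x)^+]\sim\varepsilon c_VE[V]\overline F(x)$. Apply
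Theorem~\ref{maximum}(c) to $S'-A$ and let $\varepsilon\to0$.

Next, $P(S>x)\le E[S]P(x-1<S_e\le x)=o(\overline F(x))$. By
Theorem~\ref{subexp},
\[
P(D>x)\sim\Bigl(c_V+\frac{\rho c_S}{1-\rho}\Bigr)\overline F(x).
\]
Bounded values of $T_N$ are negligible, as in the proof of
Corollary~\ref{cor}, and that corollary with $\gamma=0$ gives the first
assertion. The second holds because $T_N/N\to1/\lambda$, while
$P(T_N<(1-\delta)N/\lambda)$ is exponentially small for each
$\delta>0$.
\end{proof}

\begin{remark}
By Karamata's theorem, the three parts of \cite[Theorem~3.2]{LZ} are
the cases $c_Vc_S>0$, $c_V=0$ and $c_S=0$, with Poisson arrivals and
regularly varying $\overline F$.
\end{remark}

\subsection{The case when $\rho=1$}

Condition (C) is not needed here. Put $\xi_1=\lambda S-1$ and
$\xi_2=1-\lambda A$. Both have mean zero.

\begin{theorem}\label{crit}
Suppose that $\rho=1$ and that $A$ and $S$ are not both constant.
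\begin{description}
\item[(i)] For large $N$, the ratio of $\PL(N)$ to
$N^{-1}\sum_{i=1}^2E[\min(\xi_i^2,N|\xi_i|)]$ is bounded away from $0$
and $\infty$.
\item[(ii)] If $v(x)=\sum_{i=1}^2E[\xi_i^2;|\xi_i|\le x]$ is slowly
varying, then $\PL(N)\sim v(N)/(2N)$.
\item[(iii)] Let $1<\alpha<2$, let $L$ be slowly varying, and suppose
that
\[
\frac{P(\lambda S>x)}{x^{-\alpha}L(x)}\to c_+,\qquad
\frac{P(\lambda A>x)}{x^{-\alpha}L(x)}\to c_-,\qquad 0<c_++c_-<\infty .
\]
Let $a,b\in[\alpha-1,1]$ be the unique numbers with $a+b=\alpha$ and
$c_+\sin\pi a=c_-\sin\pi b$. Then
\begin{equation}\label{kappa}
\PL(N)\sim\kappa N^{1-\alpha}L(N),\qquad
\kappa=\frac{\pi(c_++c_-)\,\Gamma(\alpha-1)}{\Gamma(a)\Gamma(b)(\sin\pi a+\sin\pi b)} .
\end{equation}
\end{description}
\end{theorem}

\begin{proof}
Put $e_N=\sum_iE[\min(\xi_i^2/N^2,|\xi_i|/N)]$. Then $e_N>0$, and
$Ne_N\to0$ by dominated convergence. Let $w$ be a smooth probability
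density with compact support, and let $f$ be a primitive of its
distribution function. Thus $f$ is convex and $0\le f'\le1$. Put
\[
G_i(y)=E[f(y+\xi_i/N)-f(y)-f'(y)\xi_i/N],\qquad G=G_1+G_2 .
\]
Taylor's formula gives $|G_i|+|G_i'|\le Ce_N$, where $C$ may depend on
$w$.

Let $Q$ be the number of customers present but not in service. Let
$r_s$ be the residual service or vacation time and $r_a$ the residual
interarrival time. The process
\[
Y=Q+\lambda r_s-\lambda r_a
\]
is constant between events. It jumps by a fresh copy of $\xi_1$ at a
service start, of $\xi_2$ at an admission, of $-\lambda A$ at a loss,
and of $\lambda V$ at a vacation start. By (R2),
$E|f(Y(t)/N)|=o(t)$. So the four rates, weighted by the conditional
mean jumps of $f(Y/N)$, add up to zero.

Just before a loss we have $Y\ge N-1$, and just before a vacation start
$Y\le0$. By convexity and dominated convergence, the mean decrease at a
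loss lies between $(f'(1)-o(1))/N$ and $1/N$. Likewise, the mean
increase at a vacation start lies between $0$ and
$\lambda E[V](f'(0)+o(1))/N$. The rates of these events are $\lambda p$
and, by \eqref{balance}, $p/E[V]$.

The mean jump at an admission is $G_2(Y/N)$, with $Y-Q=\lambda r_s$. At
a service start it is $G_1(Y/N)$, with $Y-Q=-\lambda r_a$. By (R1),
replacing $Y$ by $Q$ changes the weighted rates by at most
\[
Ce_N\sum_{\tau\in\{A,S,V\}}E[(1+\tau)\min(1,\lambda\tau/N)]=o(e_N).
\]
Admissions that take $Q$ from $j$ to $j+1$ have the same rate
$\lambda u_j$ as service starts that take it from $j+1$ to $j$, and
$\sum_{j=0}^{N-1}u_j=1-p$. Altogether,
\begin{equation}\label{bar}
\frac{\theta_Np}{N}=\sum_{j=0}^{N-1}u_jG(j/N)+o(e_N),\qquad
\int_0^1w(y)\,dy-o(1)\le\theta_N\le1 .
\end{equation}

(i) Take $w\ge1/4$ on $[-1,2]$. For $y\in[0,1]$ we then have
$f(y+u)-f(y)-uf'(y)\ge\min(u^2,|u|)/8$, so $e_N/8\le G(y)\le Ce_N$. Now
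\eqref{bar} gives first $p\le CNe_N\to0$, and then $p\ge cNe_N$.

(ii) Put $d_N=v(N)/N^2$. For each $\delta>0$, slow variation gives
$v(\delta N)\sim v(N)$ and
$N\sum_iE[|\xi_i|;|\xi_i|>\delta N]=o(v(N))$; see
\cite[Section~VIII.9]{Feller}. Hence $e_N=O(d_N)$, and Taylor's formula
gives $G/d_N\to w/2$ uniformly. Take $w=1-\varepsilon$ on $[0,1]$ in
\eqref{bar}, use $p\to0$, and let $\varepsilon\to0$.

(iii) The ratio $\sin\pi a/\sin\pi(\alpha-a)$ decreases strictly from
$\infty$ to $0$ on $[\alpha-1,1]$, so $a$ and $b$ are well defined. Put
$d_N=N^{-\alpha}L(N)$. Taylor's formula in integral form reads
\[
G_i(y)=\int_0^\infty\Bigl(w(y+u)E[(\xi_i/N-u)^+]+w(y-u)E[(-\xi_i/N-u)^+]\Bigr)du .
\]
The terms involving $-\xi_1\le1$ and $\xi_2\le1$ are
$O(N^{-2})=o(d_N)$. By Karamata's theorem, $e_N=O(d_N)$ and, for each
$x>0$,
\[
\frac1{d_N}\int_0^xE[(\xi_1/N-u)^+]\,du\to\frac{c_+}{\alpha-1}\int_0^xu^{1-\alpha}du .
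\]
The same holds for $-\xi_2$ with $c_-$. The translates of $w$ are
equicontinuous, so, uniformly for $y\in[0,1]$,
\begin{equation}\label{operator}
\frac{G(y)}{d_N}\to\mathcal Lw(y):=\frac1{\alpha-1}
\int_0^\infty[c_+w(y+u)+c_-w(y-u)]\,u^{1-\alpha}du .
\end{equation}
By Lemma~\ref{beta}, the Beta$(a,b)$ density $w_0$ satisfies
$\mathcal Lw_0=\kappa$ on $(0,1)$. Rescale $w_0$ to a density on
$[-2\varepsilon,1+2\varepsilon]$, and convolve it with a smooth density
supported in $[-\varepsilon,\varepsilon]$. Since $\mathcal L$ commutes
with translations, the resulting $w$ has
$\mathcal Lw=(1+4\varepsilon)^{1-\alpha}\kappa$ on $[0,1]$. By
\eqref{bar}, $\theta_Np/(Nd_N)$ tends to this constant. Finally,
$\int_0^1w\to1$ as $\varepsilon\to0$, which proves \eqref{kappa}.
\end{proof}

\begin{remark}
(a) For $c_-=0$ we get $\kappa=c_+\Gamma(\alpha-1)\Gamma(2-\alpha)$.
With Poisson arrivals, (ii) and (iii) therefore contain
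\cite[Theorem~3.3]{LZ}, and no density is needed.

(b) With finite variances, (ii) reads
$N\PL(N)\to\lambda^2(\mathrm{Var}\,A+\mathrm{Var}\,S)/2$. Without
vacations this is the familiar Brownian value; compare
\cite{Whitt,Miy}. Analogues of (ii) and (iii) for doubly reflected
L\'evy processes are due to Andersen and Asmussen \cite{AA}.

(c) Centering the jumps by means of residual times is an idea from the
basic adjoint relationship approach; see \cite{Miy} and the references
there. The choice of $w_0$ comes from Rogozin's formula \cite{Rog} for
the exit of a stable process from an interval.
\end{remark}

\subsection{The case when $\rho>1$}

Now $X=A-S$ and $T_N=S_1+\dots+S_{N-1}$. In contrast to the Poisson
case, the convergence to $1-1/\rho$ need not be geometric.

\begin{theorem}\label{over}
Suppose that $\rho>1$ and that (C) holds.
\begin{description}
\item[(i)] If $\varphi(\gamma)=1$ and $E[Ae^{\gamma A}]<\infty$ for
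some $\gamma>0$, then
\[
\PL(N)-\Bigl(1-\frac1\rho\Bigr)\sim
\frac{(\rho-1)^2I_e^*(\gamma)^2E[e^{\gamma A_e}]}
{\lambda\rho^2\varphi'(\gamma)V_e^*(\gamma)}\,S^*(\gamma)^{N-1}.
\]
\item[(ii)] If $A_e$ is subexponential and $V$ is nonlattice, then
$\PL(N)-(1-1/\rho)\sim P(A_e>T_N)/\rho$. If the tail of $A_e$ is
regularly varying, $T_N$ may be replaced by $NE[S]$.
\end{description}
\end{theorem}

\begin{proof}
(i) By Theorem~\ref{maximum}(b) and dominated convergence,
$e^{\gamma x}P(D>x)$ is bounded and tends to
$(\rho-1)I_e^*(\gamma)E[e^{\gamma A_e}]/(\lambda\varphi'(\gamma))$.
Tilting the law of $S$ by $e^{-\gamma x}$ shows that
$q_N/S^*(\gamma)^{N-1}$ has the same limit. Apply Corollary~\ref{cor}.

(ii) Theorems~\ref{maximum}(c) and~\ref{subexp} give
$P(D>x)\sim\rho P(A_e>x)/(\rho-1)$. Conclude as in the proof of
Theorem~\ref{heavy}.
\end{proof}

\begin{remark}
For Poisson arrivals the hypothesis of (i) always holds. With
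$z=S^*(\gamma)=1-\gamma/\lambda$ we have $P(W>x)=ze^{-\gamma x}$, and
(i) reduces to \cite[Theorem~3.4]{LZ}.
\end{remark}

\section{Decay for the standard GI/G/1/N queue}

When $V\equiv0$, the server simply waits for the next arrival. We use
the conventions $V_e=0$, $V_e^*=1$, $M(x)=1$ for $x\ge0$, and $c_V=0$.
For $\rho>1$ we put $k(y)=P(I_e\le y)$ and drop the requirement that
$V$ be nonlattice.

\begin{theorem}\label{standard}
With these conventions, Theorem~\ref{main}, Corollary~\ref{cor} and
Theorems~\ref{light}(ii), \ref{heavy}, \ref{crit} and~\ref{over} hold
for the GI/G/1/N queue, under their other hypotheses.
\end{theorem}

\begin{proof}
In place of \eqref{balance}, the fraction of idle time is
$1-\rho+\rho p$. For $\rho\ne1$ it suffices to prove
Theorem~\ref{main}, since the other results were deduced from it.

Let $\rho>1$. Let $\Lambda_j$ measure idle time instead of counting
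vacations. Then \eqref{count} becomes $(y-x+Z^{(i)})^+$. Section~2
applies with $U(y)=y^+$, with $E[R]=E[V]$ replaced by $1$, and with
$\omega_R$ the idle fraction. This gives
$k(y)=E[y^+-(y-I)^+]/E[I]=P(I_e\le y)$.

Let $\rho=1$. Treat an idle period of length $J$ as a vacation of that
length. At its start $Y$ jumps from $-\lambda J$ to $0$, so $f(Y/N)$
increases by an amount between $0$ and $\lambda Jf'(0)/N$. The idle
fraction is $p$, so \eqref{bar} remains valid.

Let $\rho<1$. A common event is now the start of an idle period, and
its length equals its mark. Lemma~\ref{identity} holds with
\[
\psi_N(x)=E[U(Z_N)-U(Z_N-x)]\le C(1+x)q_N .
\]
The error bounds in its proof acquire a factor $1+J_j$. This is
harmless, because $\sum_{j\le\nu}(1+J_j)\le\nu+t+r(t)$. An interarrival
time contains at most one idle period, so
\[
\omega_B\langle(1+J)1_{\{J>x\}}\rangle\le\lambda E[1+A;A>x],\qquad
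\omega_B\langle J\rangle=1-\rho+\rho p .
\]
It follows that $p\le Cq_N\to0$, that $\omega_B$ is bounded away from
zero, and that the marks are uniformly integrable. The next mark equals
an independent copy of $I$ unless a loss occurs in the intervening busy
period. By \eqref{count} such a loss has probability at most $q_N$.
Hence $\langle J\rangle\to E[I]$, $\omega_B\to(1-\rho)/E[I]$, and
\[
\langle\psi_N\rangle=E[\psi_N(I)]+o(q_N)=\lambda E[I]\,E[k(D-T_N)]+o(q_N).
\]
The proof in Lemma~\ref{harnack} that $cq_N\le E[k(D-T_N)]\le Cq_N$ is
unchanged, and Theorem~\ref{main} follows.
\end{proof}

\section{Conclusions}

Lemma~\ref{identity} takes the place of the proportionality of
invariant measures when the input is not Poisson. Under (C) it reduces
the loss asymptotics at every fixed $\rho\ne1$ to a functional of an
infinite-buffer queue, whatever the tails are. At $\rho=1$, and with
$A$ and $S$ not both constant, vacations of finite mean do not affect
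the order of the loss probability. In the cases (ii) and (iii) of
Theorem~\ref{crit} they do not affect the constant either. We have not
treated $\rho\ne1$ without (C), the exact constant at $\rho=1$ outside
those two cases, or loads that vary with $N$.

\appendix
\section{Appendix}

The following four theorems are known.

\begin{theorem}[{\cite[Section~VII.1]{APQ}}]\label{renewal}
Let $Y>0$ be spread out. Then some convolution power of its law
dominates a positive multiple of Lebesgue measure on an interval. By
taking further powers, the interval can be made arbitrarily long and
arbitrarily far from $0$. If $E[Y]<\infty$, the overshoot over level
$x$ of the renewal process with steps $Y$ converges to $Y_e$ in total
variation as $x\to\infty$.
\end{theorem}

\begin{theorem}[{\cite[Chapters~VIII and XIII]{APQ}, \cite[Chapter~5]{FKZ}}]\label{maximum}
Let $X=Y-Y'$, where $Y,Y'\ge0$ are independent and integrable and
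$E[X]<0$. Define $W$, $I$ and $\varphi$ as above.
\begin{description}
\item[(a)] If $\theta>0$ and $\varphi(\theta)<1$, then
$E[e^{\theta W}]=|E[X]|\,\theta I_e^*(\theta)/(1-\varphi(\theta))$.
\item[(b)] If $X$ is nonlattice, $\gamma>0$, $\varphi(\gamma)=1$ and
$\varphi'(\gamma)<\infty$, then $e^{\gamma x}P(W>x)$ is at most $1$ and
tends to $|E[X]|\,I_e^*(\gamma)/\varphi'(\gamma)$.
\item[(c)] If $Y_e$ is subexponential, then
$P(W>x)\sim E[(Y-x)^+]/|E[X]|$.
\end{description}
\end{theorem}

Parts (a) and (b) are the Wiener--Hopf formula and the
Cram\'er--Lundberg estimate. To obtain this form of the constants, let
$\chi_+$ be the moment generating function of the defective ascending
ladder height, and let $I'$ be the size of the weak descending ladder
height. The usual expressions are $P(W=0)/(1-\chi_+(\theta))$ and
$P(W=0)/(\gamma\chi_+'(\gamma))$. Insert
$1-\varphi(\theta)=(1-\chi_+(\theta))(1-E[e^{-\theta I'}])$ and
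$P(W=0)=|E[X]|/E[I']$, and note that $I'$ and $I$ have the same
equilibrium law.

\begin{theorem}[{\cite[Chapter~3]{FKZ}}]\label{subexp}
Let $\overline F$ be a subexponential tail. Then
$\overline F(x+y)\sim\overline F(x)$ for each $y$. If
$Y_1,\dots,Y_n\ge0$ are independent and
$P(Y_i>x)/\overline F(x)\to c_i\in[0,\infty)$, then
$P(Y_1+\dots+Y_n>x)/\overline F(x)\to c_1+\dots+c_n$.
\end{theorem}

\begin{theorem}[{\cite{Stone}}]\label{stone}
Let $T_N$ be a sum of $N$ i.i.d.\ nonlattice variables with mean $m$
and finite variance, and let $g$ be the centered normal density with
that variance. For each $d>0$,
$\sqrt N\,P(T_N-mN\in[u\sqrt N,u\sqrt N+d))\to d\,g(u)$ uniformly in
$u$.
\end{theorem}

Approximation by step functions extends the last statement to directly
Riemann integrable functions. We end with the two auxiliary lemmas used
above.

\begin{lemma}\label{ladder}
If $X$ is spread out and takes both signs with positive probability,
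then its strict ascending and descending ladder heights, given that
they exist, are spread out.
\end{lemma}

\begin{proof}
Let $\Sigma_n=X_1+\dots+X_n$. Choose $m$ and a Borel set $\mathcal B$
such that the law of $\Sigma_m$ restricted to $\mathcal B$ is nonzero
and absolutely continuous. On $\{\Sigma_m\in\mathcal B\}$, almost
surely no $\Sigma_n$ with $n\ge m$ lies in a given Lebesgue null set.
The $m$th ladder epoch is at least $m$, and it is finite with positive
probability on this event. So the sum of the first $m$ ladder heights
has a nonzero absolutely continuous part.
\end{proof}

\begin{lemma}\label{beta}
Let $a$, $b$ and $\kappa$ be as in Theorem~\ref{crit}(iii), and let
$\mathcal L$ be as in \eqref{operator}. The Beta$(a,b)$ density $w_0$
satisfies $\mathcal Lw_0=\kappa$ on $(0,1)$.
\end{lemma}

\begin{proof}
Fix $y\in(0,1)$. Let $\mathcal I_+$ and $\mathcal I_-$ be the integrals
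of $z^{a-1}(1-z)^{b-1}|z-y|^{1-\alpha}$ over $(y,1)$ and $(0,y)$. With
principal branches, $z^{a-1}(z-1)^{b-1}(z-y)^{1-\alpha}$ is analytic in
the upper half-plane. It has integrable singularities on the real line
and is asymptotic to $1/z$ at infinity. Its boundary values are real
outside $[0,1]$, and have argument $\pi(b-1)$ on $(y,1)$ and $-\pi a$
on $(0,y)$. Integrate around a large half-disc and take imaginary
parts. This gives
\[
\mathcal I_+\sin\pi b+\mathcal I_-\sin\pi a=\pi .
\]
Since $(c_+,c_-)$ is proportional to $(\sin\pi b,\sin\pi a)$, we get
$c_+\mathcal I_++c_-\mathcal I_-=\pi(c_++c_-)/(\sin\pi a+\sin\pi b)$.
Divide by $(\alpha-1)\Gamma(a)\Gamma(b)/\Gamma(\alpha)$.
\end{proof}

\end{document}
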